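# Rate Normalization without Fine Tuning in the Mean-Field Limit of Temporally Asymmetric Hebbian Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive temporally asymmetric Hebbian (TAH) plasticity holds a neuron's output rate constant, but only if depression and potentiation nearly cancel, and only after a slow equilibration. We ask how far these drawbacks can be removed by changing the weight dependence of the rule alone. For an integrate-and-fire cell with infinitely many weak Poisson inputs, we construct smooth multistable rules that drive the output, in the limit of small updates, to a rate independent of the input rate and of the cell's parameters. The ratio of depression to potentiation may lie anywhere in an arbitrarily wide prescribed interval. The synapses must start near stable values, and the initial and target rates must lie within an operating range. For update size $\lambda$ and a weight dependence of steepness $L$, with $\lambda L\to0$, the time required is at most $\lambda^{-1}e^{C/(\lambda L)}$. In the same many-input limit we prove a lower bound of the same form for every Lipschitz rule that regulates without fine tuning and whose total amplitude is bounded away from zero.

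---

A cortical or hippocampal synapse is strengthened when its input spikes shortly precede those of the target cell, and weakened when the order is reversed [1]. Song, Miller and Abbott found in simulations that such plasticity can make a cell's output rate almost independent of its input rate [2]. Rubin, Lee and Sompolinsky explained the effect with a Fokker-Planck theory and identified its cost [3]. In their additive model a small excess of depression must balance the weak correlation between each input and the output, and the synapses equilibrate by slowly crossing a barrier. Their multiplicative model needs no such balance and relaxes quickly, but it does not regulate the rate.

Later work interpolated between these models [4] or shifted the timing window [5], still relying on input-output correlations. Other authors obtained rate dependence by enlarging the class of rules, using single-spike terms [6], synaptic scaling [7], an activity-dependent depression ratio [8], or restricted spike pairing [9]. The reason is that, when all pairs count and correlations are negligible, the firing rates only multiply the mean drift and cannot move its zeros. There are now rigorous averaging theorems for this drift [10] and refined descriptions of the fluctuations around it [11,12]. To our knowledge, no rule in the original class of Ref. [3] has been shown to normalize the rate once correlations vanish.

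This Letter constructs such rules and determines how fast they can be. We work in the limit of infinitely many inputs, where the output is regular and independent of any single input. Each input spike then gives its synapse a kick whose distribution depends on the output rate but not on the input rate. If the rule has several stable weights, this distribution decides whether upward or downward transitions between them are more frequent, and the balance point fixes the output rate. The underlying physics is known: state-dependent noise selects among locally stable states [13], and nonequilibrium noise, including shot noise, drives ratchet currents whose direction can reverse [14]. We show that a TAH rule can turn such a reversal into a feedback controller.

We measure time in units of the width $\tau$ of the timing window. For input spike times $t_i$ and output spike times $t_o$, put
$$x(t)=\sum_{t_i<t}e^{-(t-t_i)},\qquad y(t)=\sum_{t_o<t}e^{-(t-t_o)}.$$
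The rule of Ref. [3], summed over all spike pairs, is
$$w\to w+\lambda f_+(w)\,x\ \text{ at an output spike},\qquad w\to w-\lambda f_-(w)\,y\ \text{ at an input spike},\tag{1}$$
with the result clipped to $[0,1]$. We assume
$$0\le f_\pm\le\bar f,\qquad |f_\pm(w)-f_\pm(w')|\le \bar fL\,|w-w'|,\tag{2}$$
where $\bar f,L\ge1$. We call $L$ the steepness. The small parameter is $\eta=\lambda L$, and the mean weight is $m(t)=\langle w(t)\rangle$.

Consider first one synapse with an imposed output train. This train is deterministic and arbitrary, except that its intervals are at least $T_0>0$. A random output that is independent of the synapse and its input is covered by conditioning on it. The input is Poisson, with a piecewise constant rate $r_{in}$ in a fixed compact subset of $(0,\infty)$. The initial weight is independent of future input. Positive constants $c,C$ may depend on the parameters held fixed, but never on $\lambda$ or $L$.

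A *block* is an interval $(t_0,t_B]$ from an output spike to the $B$th following one, during which $r_{in}$ is constant. Within a block define
$$a(t)=\sum_{t<t_o\le t_B}e^{-(t_o-t)},\qquad \xi_w(t)=f_+(w)a(t)-f_-(w)y(t).$$
With $k=(1-e^{-T_0})^{-1}$, and with integrals taken over the block,
$$0\le a,y\le k,\qquad \Big|\int a\,dt-B\Big|\le k,\qquad \Big|\int y\,dt-B\Big|\le k.\tag{3}$$
Let $w,x$ be the values at the start of the block, and put
$$Z=f_+(w)a(t_0)x+\sum_{t_i}\xi_w(t_i),\qquad R=\bar f\Big[a(t_0)x+\sum_{t_i}(a+y)(t_i)\Big],\tag{4}$$
where the sums run over the input spikes in the block. If $f_\pm$ were frozen and there were no clipping, the weight would change by $\lambda Z$. The total distance that it actually travels is at most $\lambda R$, and $|Z|\le R$.

We use Campbell's formula, $\log\langle\exp\sum\psi(t_i)\rangle=\int r_{in}(e^{\psi}-1)\,dt$. It shows that every exponential moment of $x(t)$ is bounded uniformly in time. The bound by $\lambda R$ applies equally to any interval containing $n$ output spikes, and over such an interval it gives
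$$\langle(\Delta w)^2\rangle^{1/2}\le C\lambda(n+1).\tag{5}$$

Both of our theorems follow from one estimate, which replaces the Fokker-Planck equation. It combines exponential drift bounds with a perturbed test function, both standard devices [15]. Define
$$e_p(z)=\int_0^ze^{pv}dv,$$
which increases with both $p$ and $z$. Fix $P\ge1$ and $0<\delta<1$. Let $\Phi$ be a function on $[0,1]$ with $\Phi'=e^S$, where $S$ is Lipschitz and $\lambda|S'|\le P$. Call a weight $w\ge\delta/L$ *descending* in a block if, for some $|p|\le P$,
$$\lambda S'\le p\ \text{ a.e. within }\delta/L\text{ of }w,\qquad r_{in}\int e_p(\xi_w)\,dt\le-\delta B.\tag{6}$$
Call a weight $w\le1-\delta/L$ *ascending* if instead $\lambda S'\ge p$ there and $r_{in}\int e_p(\xi_w)\,dt\ge\delta B$.

**Lemma.** *For every sufficiently large $B$ there are positive $\kappa,\gamma,c,C,\eta_0$, independent of $\Phi$, such that the following holds for $\eta\le\eta_0$. Given the past, the expected increment over a block of*
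$$\Lambda=\Phi(w)+\kappa\lambda\Phi'(w)e^{\gamma x}\tag{7}$$
*is at most $C\lambda\Phi'(w)$. If $w$ is descending, it is at most $-c\lambda\Phi'(w)$. The same statements hold with $-\Phi$ as the first term of Eq. (7) and "ascending" in place of "descending."*

The second term of Eq. (7) has expectation at most $C\lambda\max\Phi'$.

*Proof.* All averages in this proof are conditional on the past. Let $w',x'$ be the values at the end of the block. Campbell's formula and Eq. (3) give
$$\log\langle e^{2PR}\rangle\le C(x+B),\qquad \log\langle e^{2\gamma x'}\rangle\le2\gamma e^{-BT_0}x+C_\gamma .$$
By the Cauchy-Schwarz inequality there is a constant $C_1$, independent of $\gamma$ and $B$, such that $\langle e^{PR+\gamma x'}\rangle\le e^{C_1(x+B)}$ whenever $B\ge B_0(\gamma)$.

Put $J=\langle\Phi(w')-\Phi(w)\rangle/(\lambda\Phi'(w))$. Along the path of the weight, $\Phi'$ changes by a factor of at most $e^{PR}$. Hence $|J|\le e^{C_1(x+B)}$, and
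$$\frac{\langle\Delta\Lambda\rangle}{\lambda\Phi'(w)}\le J+\kappa e^{C_1(x+B)}-\kappa e^{\gamma x}.\tag{8}$$
Choose
$$\mu=\frac{\delta}{2\bar fk},\qquad c=-\tfrac13e_P(-1),\qquad \gamma=1+2C_1(1+1/\mu),\qquad \kappa=c\,e^{-C_1(1+\mu)B}.$$
Take $B\ge B_0(\gamma)$ so large that $\delta B\ge2$ and $ce^{\mu B}\ge3$.

If $x>\mu B$, then $\kappa e^{\gamma x}\ge ce^xe^{C_1(x+B)}\ge3e^{C_1(x+B)}$, so the right side of Eq. (8) is at most $-1$. If $x\le\mu B$, it is at most $J+c$, which is bounded. It remains to show that $J\le-2c$ when $x\le\mu B$ and $w$ is descending.

On the event $\eta R\le\delta$, the weight stays within $\delta/L$ of $w$ and is not clipped at $0$. Clipping at $1$ can only lower it, and $f_\pm$ change by at most $\bar f\eta R$. Therefore $w'-w\le\lambda(Z+\eta R^2)$. The first condition in Eq. (6) gives, for either sign of $w'-w$,
$$\Phi(w')-\Phi(w)\le\lambda\Phi'(w)\,e_p\big((w'-w)/\lambda\big).$$
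On the complementary event we use the bound $\lambda\Phi'(w)e^{PR}$ and $1<\eta R/\delta$. Together these give
$$J\le\langle e_p(Z)\rangle+\eta\langle R^2e^{2PR}\rangle+(2\eta/\delta)\langle Re^{PR}\rangle .$$
The last two terms are $O(\eta)$ at fixed $B$. Campbell's formula evaluates the first exactly:
$$\langle e_p(Z)\rangle=e_p\Big(f_+(w)a(t_0)x+r_{in}\int e_p(\xi_w)\,dt\Big)\le e_p(-\delta B/2)\le-3c .$$
Thus $J\le-2c$ for small $\eta$. For an ascending weight, the same steps with $w'-w\ge\lambda(Z-\eta R^2)$ give $J\ge2c$. ∎

To regulate the output against a changing input, a rule must be able to move the mean weight up and down repeatedly. Our first theorem bounds the time this takes when the depression ratio $\alpha$ is not tuned.

**Theorem 1.** *Fix $\bar f$, $T_0$, the range of input rates, an interval $[\alpha_1,\alpha_2]\subset(0,\infty)$, and $\Delta,\varepsilon\in(0,1)$. There is $c>0$ with the following property. Let $f_\pm$ satisfy Eq. (2) and $f_++f_-\ge1/\bar f$, and let $\lambda L\le c$. Then for all $\alpha\in[\alpha_1,\alpha_2]$ outside a set of measure at most $\varepsilon$, the rule $(f_+,\alpha f_-)$ obeys the following bound, for every imposed output train and every initial state.*

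*If, in each of $\lceil4/\Delta\rceil$ consecutive epochs, the input rate is constant and $m$ changes by at least $\Delta$ in absolute value, then the epochs together last at least*
$$c\,\lambda^{-1}e^{c/(\lambda L)}.\tag{9}$$

*Proof.* We write the weight as a nearly increasing part, plus a nearly decreasing part, plus a small remainder.

Put $b=f_+-\alpha f_-$, and let $0<\beta<1/(2\bar f)$. If $|b(w)|<\beta$ for some $\alpha\le\alpha_2$, then $(1+\alpha_2)f_-(w)\ge1/(2\bar f)$. So for each $w$, the set of such $\alpha$ has measure at most $C\beta$. By Fubini's theorem and Markov's inequality, we can fix $\beta\le\Delta/32$ so that $\{w:|b(w)|<\beta\}$ has measure at most $\Delta/8$, except for a set of $\alpha$ of measure at most $\varepsilon$. Take $\alpha$ outside that set, and define
$$G_\pm=\{w\in[\beta,1-\beta]:\pm b(w)\ge\beta\},\qquad \Phi_\pm'(w)=e^{-p\,\mathrm{dist}(w,G_\pm)/\lambda}.$$
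If one of these sets is empty, take the corresponding $\Phi_\pm$ to be zero.

Let $d=\beta/[2\bar f(1+\alpha_2)]$. Within $d/L$ of $G_-$ we have $b\le-\beta/2$ and $w\ge\beta/2$. At such points Eq. (3) gives, for $0<p\le1$,
$$\int e_p(\xi_w)\,dt\le\int\xi_w\,dt+Cp\int\xi_w^2\,dt\le(-\beta/2+Cp)B+C .$$
Fix $p$ and $\delta$ small, and then $B$ large. These points are then descending for $\Phi_-$, and at all other points $\Phi_-'\le e^{-pd/\eta}$. Likewise every point is either ascending for $\Phi_+$ or satisfies $\Phi_+'\le e^{-pd/\eta}$.

Let $u_\pm$ be the change of $\langle\Phi_\pm\rangle$ in an epoch of duration $D$. Apply the Lemma to its complete blocks, of which there are at most $D/T_0$, and apply Eq. (5) to the two leftover pieces. This gives
$$u_+\ge-\rho,\qquad u_-\le\rho,\qquad \rho=C\lambda\,(1+De^{-pd/\eta}).$$

The sets $G_\pm$ are at least $d/L$ apart, and the complement of their union has measure at most $3\Delta/16$. Hence $\int_0^1|1-\Phi_+'-\Phi_-'|\,dw\le\Delta/4$ for small $\eta$. In each epoch, therefore,
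$$3\Delta/4\le|u_+|+|u_-|\le u_+-u_-+4\rho .$$
Now sum over the epochs. The terms $u_\pm$ telescope, and the ranges of $\Phi_+$ and $\Phi_-$ have total length at most $5/4$. We obtain $3\le5/4+4\sum\rho$. Since $\lambda\le\eta$ is small, Eq. (9) follows. ∎

We turn to the network, where the synapses determine the output. As in Ref. [3], $N$ independent Poisson inputs drive a conductance-based integrate-and-fire cell:
$$\tau_m\dot V=-V+g(t)(V_s-V),\qquad g=\frac{g_0}N\sum_{j=1}^Nw_js_j .\tag{10}$$
Here $s_j=\tau_s^{-1}\sum_{t_i<t}e^{-(t-t_i)/\tau_s}$ is summed over the spikes of input $j$. The threshold is $1$, the reset is $0$, and $V_s>1$. The cell is started from $V=0$, with no earlier output spikes, at or before time $0$.

We take $N=\infty$, so that $g(t)=g_0\langle w(t)s(t)\rangle$, and return to finite $N$ below. The solution is constructed one output spike at a time. The output is deterministic, and its intervals are bounded below because $g$ is bounded. The Lemma and Theorem 1 therefore apply. At constant conductance $g=g_0z>1/(V_s-1)$ the cell fires at the rate
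$$\phi(z)=\Big[\frac{\tau_m}{1+g}\log\frac{gV_s}{g(V_s-1)-1}\Big]^{-1},$$
which increases continuously from $0$ to $\infty$. We write $r_{out}(t)=\phi(r_{in}m(t))$.

Our rules are built from a *bistable profile*. This is a pair of positive Lipschitz functions $F_\pm$ on an interval $[-\theta_-,1+\theta_+]$, with $\theta_\pm>0$, such that $F_+-F_-$ vanishes only at $0<\theta_u<1$ and at the points $0$ and $1$, and has the successive signs $+,-,+,-$. The associated *$M$-step rule* repeats the middle piece $[0,1]$ a total of $M$ times and rescales the result to $0\le w\le1$:
$$f_\pm(w)=F_\pm(\theta),\qquad \theta=Lw-\theta_-,\qquad L=M+\theta_-+\theta_+ .$$
For $M\ge2$ we require $F_\pm(0)=F_\pm(1)$. For $M=1$ the profile is arbitrary. The stable points $\theta=0,\dots,M$ are called *wells*, and the unstable points between them *barriers*.

If the output has period $T=1/r$, an input spike at phase $t$ contributes the net kick $\lambda\xi(t)$. We define
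$$\xi(t)=\frac{F_+(\theta)e^{t-T}-F_-(\theta)e^{-t}}{1-e^{-T}},\qquad h(\theta,p,r)=\int_0^Te_p(\xi(t))\,dt .\tag{11}$$
The function $h$ increases strictly with $p$ and equals $F_+-F_-$ at $p=0$. Let $\ell=\log(F_-/F_+)$. When $|\ell|<T$, the kick takes both signs and $h$ has a unique zero $p^*(\theta,r)$. We set $p^*=+\infty$ for $\ell\ge T$, and $p^*=-\infty$ for $\ell\le-T$. Then $p^*$ is continuous as an extended real function, and it has the sign of $\ell$. Define the *action*
$$A(r)=\int_0^1p^*(\theta,r)\,d\theta .\tag{12}$$
It involves neither the input rate nor any parameter of the cell.

We say that the profile has the *set point* $r^*$ on $I=[r_1,r_2]$, where $0<r_1<r^*<r_2$, if
$$-1/r_2<\ell<1/r^*\ \text{ on }[0,1],\qquad A(r)\text{ has the sign of }r-r^*\text{ on }I.\tag{13}$$
The value $A=+\infty$ is allowed. For a given $r_{in}$, let $m_{lo}<m^*<m_{hi}$ be the solutions of $\phi(r_{in}m)=r_1,\ r^*,\ r_2$.

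**Theorem 2.** *Fix the cell, with $N=\infty$, a profile with set point $r^*$ on $I$, and an input rate that is constant for $t\ge0$. Consider any sequence of $M$-step rules, update sizes and initial states along which $\eta=\lambda L\to0$. The number $M$ may be fixed or may grow. Assume that*

*(i) $m^*$ lies between the weights of the lowest and highest wells, bounded away from both;*

*(ii) $m(0)$ stays in a compact subset of $(m_{lo},m_{hi})$;*

*(iii) at time $0$ the synapses are settled, meaning that the mean distance from $\theta$ to the nearest well tends to zero.*

*Then the synapses remain settled uniformly in $t\ge0$, and*
$$\sup_{t\ge t_*}|r_{out}(t)-r^*|\to0,\qquad t_*=\lambda^{-1}e^{C_0/(\lambda L)},\tag{14}$$
*where $C_0$ depends only on the profile and on $I$. The interspike intervals after $t_*$ converge uniformly to $1/r^*$.*

Because the synapses remain settled, the theorem can be applied again after any change of input rate that respects (i) and (ii).

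*Proof.* Let $t_e$ be the first time at which $m$ leaves $(m_{lo},m_{hi})$. We work up to $t_e$ and show at the end that $t_e=\infty$. All $o(1)$ terms are uniform in time.

*(a) The output is nearly periodic.* Put $t_1=\eta^{-1/2}$. For $t\ge t_1$, replace $w(t)$ by $w(t-t_1)$ in $\langle w(t)s(t)\rangle$. This earlier weight is independent of the later input spikes, so Eq. (5) gives
$$|g(t)-g_0r_{in}m(t)|\le C(\lambda t_1+e^{-t_1/\tau_s})=o(1).$$
Up to time $t_1$, the variable $\theta$ moves by $O(\sqrt\eta)$ in root mean square. Thus (ii) and (iii) still hold at the first output spike after $t_1$, which occurs within a bounded time. We start the blocks there.

Let $m_n$ be the mean weight at the start of block $n$. Within a block, $m$ changes by $o(1)$ and $\theta$ changes by $o(1)$ in mean. All intervals in block $n$ equal $1/r+o(1)$, where $r=\phi(r_{in}m_n)$. Up to $o(1)$, the functions $a$ and $y$ differ from their periodic counterparts by terms that decay exponentially away from the ends of the block. For bounded $p$ it follows that
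$$\int e_p(\xi_w)\,dt=B\,h(\theta,p,r)+O(1)+o(1),$$
with the $O(1)$ term independent of $B$. Hence, if $p<p^*$ throughout a compact set of triples $(\theta,p,r)$, the second condition in Eq. (6) holds there once we choose $\delta$ small, then $B$ large, then $\eta$ small. The same applies to the ascending condition when $p>p^*$. These choices are independent of $M$, since the steps are identical.

*(b) The synapses stay settled.* Fix a small $\epsilon>0$. Choose $0<p_1\le1$ such that $|p^*|>p_1$ at distances between $\epsilon$ and $3\epsilon$ from the wells. Then choose $0<d<\epsilon$ such that $|p^*|<p_1$ within $d$ of the barriers. Both choices can be made uniformly in $r\in I$.

Let $G_\pm$ consist of the points with $\pm(F_+-F_-)>0$ that are at least $2\epsilon$ from the wells and at least $d/2$ from the barriers. Define $\Phi_\pm$ by
$$d\Phi_\pm/d\theta\ \propto\ e^{-p_1\mathrm{dist}(\theta,G_\pm)/\eta},$$
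normalized to vanish at $\theta=0$ and to increase by $1$ from each well to the next. The normalizing constants are bounded above and below.

Every point within $d$ of $G_-$ is descending for $\Phi_-$. To verify Eq. (6), take:

- $p=p_1$ within $3\epsilon$ of a well;
- $p=-p_1$ from $d/4$ below a barrier to $d/2$ above it;
- $p=0$ at the remaining points.

By reflection, every point within $d$ of $G_+$ is ascending for $\Phi_+$.

Let $\psi_n$ be the sum of the expectations, at the start of block $n$, of the functions (7) for $\Phi_-$ and for $-\Phi_+$. Then $\psi_n=\langle\Phi_--\Phi_+\rangle+O(\eta)$. Up to a uniform $o(1)$, the difference $\Phi_--\Phi_+$ is a bounded piecewise linear function of $\theta$ that vanishes within $2\epsilon$ of the wells and is positive elsewhere.

Let $\pi_n$ be the probability of being at least $2\epsilon$ from every well. Each such point lies within $d/2$ of $G_+$ or $G_-$. The Lemma and the preceding paragraph give
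$$\psi_{n+1}-\psi_n\le\eta\big(Ce^{-p_1d/\eta}-c\,\pi_ne^{-p_1d/(2\eta)}\big),\qquad \psi_n\le C\pi_n+o(1).$$
So $\psi_n$ can increase only when it is already $o(1)$, and then only by $o(1)$. It starts at $o(1)$ by (iii), and therefore remains so. The probability of being more than $3\epsilon$ from every well is thus $o(1)$. Since $\epsilon$ was arbitrary, the synapses stay settled up to $t_e$.

*(c) The action sets the direction of motion.* Choose $P\ge1$ such that $p^*\ge-P$ on $[0,1]\times I$, and such that the integral $\hat A(r)$ of $\hat p=\min(p^*,P)$ over $[0,1]$ has the sign of $r-r^*$. This is possible by Eq. (13). For $r$ below or near $r^*$, the function $p^*$ is bounded. On the rest of $I$, use monotone convergence and compactness.

Fix $m_0\in(m^*,m_{hi})$, and evaluate $\hat p$ and $\hat A>0$ at $r=\phi(r_{in}m_0)$. Extend $\hat p$ periodically to $[0,M]$, and by zero outside. Put
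$$U(\theta)=\int_0^\theta(\hat p-\hat A)\,d\theta' .$$
This function is continuously differentiable, is periodic on $[0,M]$, and vanishes at the wells. Since $|U'|\le2P$, we have $U\le P$ on $[0,M]$. Choose a small $\epsilon$ such that $|\hat p|\le\hat A/4$ within $3\epsilon$ of the wells. Define $\Phi$ by $\Phi(w)=w$ at the lowest well and
$$\Phi'(w)=Y^{-1}e^{U(\max(\theta,2\epsilon))/\eta},\qquad Y=\int_0^1e^{U/\eta}d\theta\le e^{P/\eta}.$$

We first show that $\Phi$ tracks the mean weight. Within $2\epsilon$ of the wells, and on the two end pieces, $U(\max(\theta,2\epsilon))$ is bounded strictly below $\max_{[0,1]}U$. So $\Phi'$ is exponentially small there. Across each step $\Phi$ increases by $1/L$, apart from an exponentially small error on the first step. Thus $\Phi(w)-w$ is bounded, and near the wells its size is at most the distance to the nearest well plus $o(1)$. By (b), $\langle\Phi\rangle=m+o(1)$.

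Moreover, $U'$ vanishes at the maximum of $U$ on $[0,1]$. Hence $Ye^{-\max_{[0,1]}U/\eta}/\eta\to\infty$, and $\lambda\max\Phi'\to0$. The expectation $\varphi_n$ of Eq. (7) therefore satisfies
$$\varphi_n=m_n+o(1).\tag{15}$$

For $\theta\ge3\epsilon$, take $p=\hat p(\theta)-\hat A/2$. Then $p<p^*$, and uniform continuity gives $U'\le p$ in a neighborhood of fixed size. So all these points are descending, with $2P$ as the bound in the Lemma, whenever $m_n$ lies in a sufficiently small fixed neighborhood $W\subset(m^*,m_{hi})$ of $m_0$.

For $\theta<3\epsilon$ we have $U(\max(\theta,2\epsilon))\le-\frac32\hat A\epsilon$. Within $\epsilon$ of the wells $1,\dots,M$ we have $U\ge-\frac54\hat A\epsilon$. The latter region has probability bounded below, by (i), (b) and $m_n>m^*$. For $m_n\in W$ and small $\eta$, the Lemma now gives
$$\varphi_{n+1}-\varphi_n\le\frac\lambda Y\Big(Ce^{-3\hat A\epsilon/(2\eta)}-c\,e^{-5\hat A\epsilon/(4\eta)}\Big)\le-\lambda e^{-2P/\eta}.\tag{16}$$

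For $m_0\in(m_{lo},m^*)$ we have $\hat A<0$. Use $U(\min(\theta,M-2\epsilon))$, replace $\hat A$ by $|\hat A|$ in the estimates, and apply the ascending form of the Lemma. This yields a sequence that satisfies Eq. (15) and increases by at least $\lambda e^{-2P/\eta}$ per block while $m_n$ is near $m_0$.

*(d) Convergence.* Fix $\zeta>0$ so small that $m(0)$ and $m^*$ are more than $2\zeta$ from $m_{lo}$ and $m_{hi}$. Cover $[m^*+\zeta,m_{hi}-\zeta]$ by finitely many neighborhoods $W$, and use a common $B$ for all of them. Choose $0<\sigma<\zeta/2$ so that the $\sigma$-neighborhood of each point of this interval lies in one $W$.

Suppose $m_n$ lies in the interval. By Eqs. (15) and (16), the mean weight falls below $m_n-\sigma$ within $2\lambda^{-1}e^{2P/\eta}$ blocks, and it does not exceed $m_n+o(1)$ before then. After a bounded number of such stages it is below $m^*+\zeta$. If it later reenters the interval, it does so at $m^*+\zeta+o(1)$, so it can never exceed that level by more than $o(1)$.

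The same argument applies from below. Hence $t_e=\infty$. Blocks have bounded duration, so $|m-m^*|\le\zeta+o(1)$ after time $\lambda^{-1}e^{3P/\eta}$. Since $\zeta$ is arbitrary, Eq. (14) holds with $C_0=3P$. The statement about intervals follows from (a). ∎

The conclusion carries over to sufficiently large finite networks on any fixed time horizon. Start at time $0$ with $V=0$, stationary inputs, and independent, identically distributed weights that are independent of the inputs. The conductance estimate in (a) then holds from $t=0$, so for small $\eta$ every threshold crossing of the limiting cell is transversal.

Now fix $\lambda$ and $M$, and suppose that the first $n$ output spike times converge in probability as $N\to\infty$. With only these spikes imposed, each function $w_js_j$ is almost surely continuous in $L^1$ with respect to the imposed times, at their limiting values. It is also dominated by $s_j$. The law of large numbers gives convergence of $g$ in $L^1$, and hence uniform convergence of the voltage after the last reset. By transversality the next spike time converges too. Induction gives convergence of all spike times up to the horizon.

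It remains to exhibit profiles that satisfy Eq. (13) without tuning. Put $L=M+\frac12$ and $\vartheta=Lw$, and take
$$f_+=\frac1{1+K\omega(\vartheta)},\qquad f_-=\alpha f_+\exp\!\big(b_+\sin^2\pi\vartheta-b_-\cos^2\pi\vartheta\big).\tag{17}$$
Here $\ell$ ranges from $-T_-$ to $T_+$, where $T_\pm=b_\pm\pm\log\alpha$. Given any interval $[\alpha_1,\alpha_2]\subset(0,\infty)$, we can choose $b_\pm$ and $I$ so that
$$0<T_-<1/r_2<T_+<1/r_1\quad\text{for all }\alpha\in[\alpha_1,\alpha_2].\tag{18}$$
It suffices to take $b_->\log\alpha_2$ and then $b_+$ large. Let $\omega\ge0$ be any nonzero smooth function of period $1$, supported where $\ell<0$ for $\alpha=\alpha_2$. For every $\alpha$ in the interval, Eq. (17) is then an $M$-step rule, with $\theta$ a translate of $\vartheta$.

**Theorem 3.** *Under Eq. (18), for every sufficiently large $K$ and every $\alpha\in[\alpha_1,\alpha_2]$, the profile (17) has a set point on $I$. As $K\to\infty$, uniformly in $\alpha$,*
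$$r^*\to\frac1{b_++\log\alpha}.\tag{19}$$

The limit has a simple interpretation. At output rates above $1/T_+$, part of each step is depressing for input spikes at every phase, which blocks upward passage. At lower rates, the small kicks on the support of $\omega$ make downward passage the rarer of the two.

*Proof.* The substitution $v=t-(T+\ell)/2$ turns Eq. (11) into $\xi=\sqrt{F_+F_-}\,\sinh v/\sinh(T/2)$. Therefore
$$p^*=\frac{\sinh(T/2)}{\sqrt{F_+F_-}}\,Q(\ell,T),\qquad \int_{-(T+\ell)/2}^{u}e^{Q\sinh v}dv=T,\qquad u=\frac{T-\ell}2,\tag{20}$$
where $Q$ is the root with the sign of $\ell$. It is smooth for $|\ell|<T$, because $\partial_ph>0$. It tends to $+\infty$ as $u\downarrow0$, uniformly for $1/T\in I$.

Put $H=e^{Q\sinh u}$. Inserting a factor $\cosh v\ge1$ in Eq. (20) gives $T\le H/Q$ when $Q>0$. For small $u$ we thus have $H\ge3$, and so $Q\ge1/\sinh u$.

Next consider $D=\int\sinh v\,e^{Q\sinh v}dv$ over the same range. It is positive, because the integral in Eq. (20) is strictly convex in $Q$ and also equals $T$ at $Q=0$. It is at most $uH/Q$, because $\sinh v\le u\cosh v$ on that range. Differentiating Eq. (20) in $T$ gives $-D\,\partial_TQ\ge H/2-1\ge H/6$. For small $u$ we have shown
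$$Q\ge\frac1{\sinh u},\qquad -\partial_TQ\ge\frac Q{6u}.\tag{21}$$

Since $\sqrt{F_+F_-}=e^{\ell/2}/(1+K\omega)$, the action is
$$\frac A{\sinh(T/2)}=A_0(T)-KA_1(T),\qquad A_0=\int_0^1Qe^{-\ell/2}d\vartheta,\qquad A_1=-\int_0^1\omega\,Qe^{-\ell/2}d\vartheta .$$
For $1/T\in I$, the function $A_1$ is smooth and bounded below by a positive constant. For $T<T_+$ we have $A_0=+\infty$. Since $2u=T-T_++(b_++b_-)\cos^2\pi\vartheta$, the first bound in Eq. (21) shows that $A_0(T_+)=+\infty$ and that $A_0\to\infty$ as $T\downarrow T_+$.

For any large $n$, split the integral for $A_0$ at $u=1/(6n)$. Where $u$ is smaller, $-\partial_TQ\ge nQ$. Where it is larger, $Q$ and $\partial_TQ$ are bounded. Hence $-A_0'\ge nA_0-C_n$, and so $-A_0'/A_0\to\infty$ as $T\downarrow T_+$.

For every sufficiently small $\sigma$, then, $A_0/A_1$ decreases strictly from $+\infty$ on $(T_+,T_++\sigma]$ and is bounded on $[T_++\sigma,1/r_1]$. These estimates are uniform in $\alpha$. When $K$ exceeds the bound, $A$ has exactly one zero $T^*\in(T_+,T_++\sigma)$. It is positive for $T<T^*$ and negative for $T>T^*$. This proves Eq. (13) with $r^*=1/T^*$, and letting $\sigma\to0$ proves Eq. (19). ∎

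For example, take $\tau=10$ ms, $e^{b_+}=100$, $e^{b_-}=3$, and $I$ from 1 to 50 Hz. For large $K$, every $\alpha$ between $1/2$ and $2$ gives a set point. Over this fourfold range the set point moves only from about 26 Hz to about 19 Hz.

The diffusion approximation misses this set point. Replacing $e_p(z)$ by $z+pz^2/2$ replaces $p^*$ by $-2\int\xi\,dt/\int\xi^2dt$, the counterpart of the slope of the plasticity potential in Ref. [3]. This ratio never diverges, so for large $K$ the approximate action is negative on all of $I$. Such failures for rare transitions of jump processes are well known [16].

Finally, Theorem 1 shows that the time in Eq. (14) is optimal up to constants. Suppose that a rule satisfying its hypotheses restores the output rate within a time $t$, for a set of $\alpha$ of fixed positive measure. Alternate the input between two rates, switching at intervals $t$. Because $m^*\propto1/r_{in}$, sufficiently accurate regulation changes $m$ by a fixed amount in every epoch, and Eq. (9) applies. At small $\lambda L$ and $N=\infty$, the best time for regulation without fine tuning is therefore
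$$\lambda^{-1}\exp\!\big[\Theta\big(1/(\lambda L)\big)\big].\tag{22}$$

In summary, the two drawbacks of additive plasticity identified in Ref. [3] have different status in the many-input limit. Fine tuning can be removed: a fixed smooth bistable rule gives asymptotically exact rate invariance over any prescribed range of $\alpha$. Exponential slowness cannot then be removed by any fixed rule covered by Theorem 1. It can be removed by letting the number of stable weights grow. If $\lambda L\to0$ slowly enough, Eq. (14) exceeds $1/\lambda$, the time scale of the multiplicative model, by an arbitrarily slowly growing factor. By Eq. (5), no bounded rule can beat that scale.

These results concern a regularly firing cell with $N\to\infty$ taken first. We have not estimated how large $N$ must be, and Theorem 1 does not constrain regulation driven by correlations at finite $N$. The constants in Eq. (22) may be large, and we do not claim that biological synapses have the profile (17). Whether the mechanism survives strongly irregular output firing remains open.

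---

[1] H. Markram, J. Lübke, M. Frotscher and B. Sakmann, Science **275**, 213 (1997); G.-Q. Bi and M.-M. Poo, J. Neurosci. **18**, 10464 (1998).

[2] S. Song, K. D. Miller and L. F. Abbott, Nat. Neurosci. **3**, 919 (2000).

[3] J. Rubin, D. D. Lee and H. Sompolinsky, Phys. Rev. Lett. **86**, 364 (2001); arXiv:cond-mat/0007392.

[4] R. Gütig, R. Aharonov, S. Rotter and H. Sompolinsky, J. Neurosci. **23**, 3697 (2003).

[5] B. Babadi and L. F. Abbott, PLoS Comput. Biol. **6**, e1000961 (2010).

[6] R. Kempter, W. Gerstner and J. L. van Hemmen, Neural Comput. **13**, 2709 (2001).

[7] M. C. W. van Rossum, G.-Q. Bi and G. G. Turrigiano, J. Neurosci. **20**, 8812 (2000).

[8] J. Tegnér and A. Kepecs, in *Advances in Neural Information Processing Systems* **14** (2001).

[9] E. M. Izhikevich and N. S. Desai, Neural Comput. **15**, 1511 (2003); A. N. Burkitt, H. Meffin and D. B. Grayden, Neural Comput. **16**, 885 (2004).

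[10] P. Robert and G. Vignoud, J. Stat. Phys. **183**, 47 (2021); see also arXiv:2111.07919.

[11] T. K. Leen and R. Friel, Neural Comput. **24**, 1109 (2012); B. Wang and J. Aljadeff, Phys. Rev. Lett. **129**, 068101 (2022).

[12] J. Stubenrauch, N. Auer, R. Kempter and B. Lindner, PRX Life **4**, 023006 (2026).

[13] R. Landauer, Phys. Rev. A **12**, 636 (1975); M. Büttiker, Z. Phys. B **68**, 161 (1987).

[14] J. Łuczka, R. Bartussek and P. Hänggi, Europhys. Lett. **31**, 431 (1995); P. Reimann, Phys. Rep. **361**, 57 (2002).

[15] B. Hajek, Adv. Appl. Probab. **14**, 502 (1982); H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes* (MIT Press, 1984).

[16] P. Hänggi, H. Grabert, P. Talkner and H. Thomas, Phys. Rev. A **29**, 371 (1984).
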